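\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,cite,indentfirst}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\vspace{12pt}\centerline{#1}\vspace{12pt}}

\begin{document}

\begin{center}
\large\bf On optimal gradient methods for convex problems with known optimal value that never increase the distance to the exact solution
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\footnotesize
On quadratic problems the minimal error method is fast and approaches the solution at every step. We show that these two properties remain compatible for general convex functionals in a Hilbert space, provided that the minimal value is known and computations are exact. Three methods are constructed. In each, every point where the gradient is evaluated is at least as close to every minimizer as the preceding one. For a gradient with known Lipschitz constant $L$, the first method attains the exact minimax bound on the functional among deterministic first-order methods. The second needs no smoothness constants and attains the classical optimal order on every H\"older class. The third is for smooth strongly convex functionals with known constants. Its distance to the solution is at most twice the minimax value at every step, and an extrapolated estimate, for which monotonicity is not claimed, attains that value exactly. If the minimal value is known only up to $\Delta$, the best worst-case error of a deterministic monotone method on smooth convex functionals, after $N$ evaluations from initial distance $R$ in dimension greater than $N$, has order $LR^2/N^2+\min\{\Delta,LR^2/N\}$.

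\vspace{6pt}
{\bf Keywords:} convex optimization in Hilbert space, distance to the exact solution, minimal error method, Fej\'er monotonicity, accelerated methods, Polyak step, inverse problems.
\normalsize

\head{1. Introduction}

Let $J$ be a convex functional on a real Hilbert space $H$ whose minimum is attained and whose minimal value is known. After subtracting a constant we have
\begin{equation}\label{problem}
J(q)\to\min,\qquad \min J=0 .
\end{equation}
The basic example is $J(q)=\frac12\|Aq-f\|^2$ for a solvable linear inverse problem $Aq=f$. In such problems the quantity of interest is the distance to the solution $q^*$.

For this quadratic functional, the momentum minimal error method studied by Pletnev \cite{pletnev} has two properties at once. The distance to $q^*$ decreases at every step, and no Krylov method reduces it faster. Both rest on the identity $\langle\nabla J(q),q-q^*\rangle=2J(q)$, which fails for general convex $J$. There the two properties belong to different methods. Gradient descent approaches the solution steadily but slowly, while accelerated methods can move away from it. We ask whether this choice is necessary.

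A method calls the oracle at points $q_0,q_1,\ldots$ and receives $J(q_k)$ and a gradient or subgradient $g_k$. We call it \emph{monotone} if
\begin{equation}\label{fejer}
\|q_{k+1}-q^*\|\le\|q_k-q^*\|\quad\text{for all $k$ and all minimizers $q^*$.}
\end{equation}
This is Fej\'er monotonicity, required of \emph{all} evaluation points. It is not enough for it to hold along a subsequence, such as the restart points of an accelerated method. In particular, a monotone method cannot try a long step and then retreat.

We obtain the following results for problem (\ref{problem}).
\begin{itemize}
\item If $\nabla J$ has a known Lipschitz constant, a monotone method attains the exact minimax bound on $J$ (Theorem 1). Monotonicity does not even cost a constant factor.
\item A monotone method that uses no smoothness constants attains the classical optimal order on all H\"older classes (Theorem 2).
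\item If $J$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\mu,L$ are known, a monotone method reduces the distance at the optimal linear rate $1-\sqrt{\mu/L}$. At every step it is within a factor $2$ of the minimax distance (Theorem 3).
\end{itemize}
These methods make one oracle call per step and store a fixed number of vectors. Theorem 4 shows that monotone acceleration is impossible without the minimal value, and determines how accurately that value must be known.

\head{2. Earlier work along similar lines}

For quadratic functionals, distance minimization over Krylov subspaces goes back to Craig \cite{craig}. It is written as a momentum method with a Polyak-type step in \cite{goujaud,pletnev}. The authors of \cite{goujaud} note that their method does not seem to work well beyond quadratics, and leave that case open.

Polyak's method \cite{polyak} and the Polyak minorant method \cite{pmm} satisfy (\ref{fejer}) for all convex functionals, but we know of no accelerated bound for them. Alternated inertia \cite{iutzeler} keeps monotonicity along every second iterate, again without such a bound.

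Acceleration is due to Nesterov \cite{nesterov}, and it is combined with Polyak steps in \cite{barre}. The closest works are the accelerated level methods of Lan \cite{lan} and the accelerated Polyak minorant method of Deng, Lan and Lin \cite{deng}. The latter uses the minimal value and has the optimal order on all H\"older classes. Its auxiliary projections approach the solution monotonically. However, the gradients are evaluated, and the rate is proved, at other points, which are averages of those projections.

The exact minimax bounds are attained by the optimized gradient method (OGM) of Kim and Fessler \cite{ogm} and by the information-theoretic exact method (ITEM) of Taylor and Drori \cite{item}. The matching lower bounds are in \cite{drori,droritaylor}. We do not know of an earlier method that satisfies (\ref{fejer}) on all smooth convex functionals and has even the order $O(1/k^2)$.

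Several ingredients below are borrowed. Projection onto two half-spaces, one of which summarizes the past, comes from Haugazeau's method (see \cite{bc}) and from level methods \cite{kiwiel,lan}. The coefficients and the form of the potentials come from \cite{ogm,item}, and the summation argument in Theorem 2 from \cite{lan,deng}. Reducing momentum adaptively is a soft form of restart \cite{restart}. The new steps are Lemma 1, which allows the projected point to move with the method, and Lemma 3, which shows that the damping needed for monotonicity does not increase the potential of ITEM.

\head{3. Construction of the monotone methods}
\centerline{\it 3.1. A partial step towards the set of possible solutions}
\vspace{12pt}

Put $Q=\{x:J(x)\le0\}$ and $R=\dist(q_0,Q)$. For problem (\ref{problem}), $Q$ is the set of minimizers. In Sections 3.1 and 3.3 we only need $Q\ne\varnothing$.

Suppose that the call at $q_k$ gives an affine function $\ell_k$ with gradient $g_k$ such that $\ell_k\le0$ on $Q$. We call $\ell_k$ a cut. Starting from $z_0=q_0$, define
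\begin{equation}\label{scheme}
\begin{gathered}
S_k=\{x:\ \ell_k(x)\le0,\ \ \langle z_k-q_k,\,x-z_k\rangle\ge0\},\\
p_k=q_k-\eta_kg_k,\qquad z_{k+1}=P_{S_k}p_k,\qquad q_{k+1}=p_k+\tau_{k+1}(z_{k+1}-p_k),
\end{gathered}
\end{equation}
where $P_{S_k}$ is the metric projection. The method takes a gradient step and then moves only part of the way to $S_k$. As in \cite[Section 3.2]{pletnev}, the auxiliary problem is two-dimensional: $z_{k+1}-p_k$ is a nonnegative combination of $-g_k$ and $z_k-q_k$.

\medskip
{\bf Lemma 1.}
Let $\eta_k\ge0$, $\tau_k\in[0,1]$ and $\ell_k(q_k)+\ell_k(p_k)\ge0$ for all $k$. Then $Q\subset S_k$, and for every $q^*\in Q$
\begin{equation}\label{chain}
\|q_{k+1}-q^*\|\le\|p_k-q^*\|\le\|q_k-q^*\| .
\end{equation}
Moreover, the numbers $\Phi_k=\|q_k-q^*\|^2-\|q_k-z_k\|^2$ satisfy $\Phi_k\ge\|z_k-q^*\|^2$ and
\begin{equation}\label{Phi}
\Phi_{k+1}\le\Phi_k-\|z_{k+1}-z_k\|^2-2\eta_k\ell_k(z_{k+1}).
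\end{equation}

{\bf Proof.}
We show by induction that $\langle z_k-q_k,q^*-z_k\rangle\ge0$. This is trivial for $k=0$. If it holds for $k$, then $q^*\in S_k$, and the property of the projection gives
\begin{equation}\label{obtuse}
\langle z_{k+1}-p_k,\,q^*-z_{k+1}\rangle\ge0 .
\end{equation}
Since $z_{k+1}-q_{k+1}=(1-\tau_{k+1})(z_{k+1}-p_k)$, it holds for $k+1$. It follows that
$$\Phi_k=\|z_k-q^*\|^2+2\langle z_k-q_k,q^*-z_k\rangle\ge\|z_k-q^*\|^2 .$$

By (\ref{obtuse}), the distance to $q^*$ does not increase along the segment from $p_k$ to $z_{k+1}$. Also
$$\|q_k-q^*\|^2-\|p_k-q^*\|^2=\eta_k\bigl(\ell_k(q_k)+\ell_k(p_k)-2\ell_k(q^*)\bigr)\ge0 .$$
This proves (\ref{chain}).

The function $\phi(x)=\|x-q^*\|^2-\|x-z_{k+1}\|^2$ is affine, with gradient $2(z_{k+1}-q^*)$. Using (\ref{obtuse}) and $\ell_k(q^*)\le0$, we get
$$\Phi_{k+1}=\phi(q_{k+1})\le\phi(p_k)=\phi(q_k)-2\eta_k\langle g_k,z_{k+1}-q^*\rangle\le\phi(q_k)-2\eta_k\ell_k(z_{k+1}).$$
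Finally, $z_{k+1}\in S_k$ implies $\|q_k-z_{k+1}\|^2\ge\|q_k-z_k\|^2+\|z_{k+1}-z_k\|^2$. Hence $\phi(q_k)\le\Phi_k-\|z_{k+1}-z_k\|^2$.

QED.

\medskip
The proof is unchanged if $S_k$ is replaced by any closed convex set between $Q$ and $S_k$. One may therefore keep $m$ earlier cuts, for any $m$, and Theorems 1 and 2 remain true.

In the next two sections we take
\begin{equation}\label{theta}
\tau_k=\frac1{\theta_k},\qquad \theta_{-1}=0,\qquad \theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}2 .
\end{equation}
Then $\theta_0=1$, $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $\frac{k+2}2\le\theta_k\le k+1$. Terms with index $-1$ will carry the factor $1-\tau_0=0$.

\head{\it 3.2. Known Lipschitz constant: method A}

Let $\nabla J$ be $L$-Lipschitz and let $J$ be $\mu$-strongly convex, $0\le\mu<L$. Here and in Section 3.4 we divide $J$ by $L$, so that $L=1$. Put $\nu=\mu/(1-\mu)$ and
\begin{equation}\label{data}
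\begin{gathered}
g_k=\nabla J(q_k),\qquad p_k=q_k-g_k,\qquad F_k=J(q_k)-\tfrac12\|g_k\|^2,\\
m_k(x)=F_k+\langle g_k,x-p_k\rangle+\tfrac\nu2\|x-p_k\|^2 .
\end{gathered}
\end{equation}
The descent inequality gives $J(p_k)\le F_k$. We also use the standard inequality \cite{thg}
$$J(x)\ge J(y)+\langle\nabla J(y),x-y\rangle+\tfrac12\|G\|^2+\tfrac\nu2\|x-y-G\|^2,\qquad G=\nabla J(x)-\nabla J(y).$$
For $(x,y)=(q_{k-1},q_k)$, $(q^*,q_k)$ and $(q_k,q^*)$ it becomes
\begin{equation}\label{interp}
m_k(p_{k-1})\le F_{k-1},\qquad m_k(q^*)\le0,\qquad \tfrac\nu2\|p_k-q^*\|^2\le F_k .
\end{equation}

{\bf Method A} is the scheme (\ref{scheme}), (\ref{theta}) with $\nu=0$, $\ell_k=m_k$ and $\eta_k=1$. Here $\ell_k(q_k)+\ell_k(p_k)=2J(q_k)\ge0$, so Lemma 1 applies.

There is a composite version for $J=J_1+J_2$, where $J_1$ is convex with $1$-Lipschitz gradient and $J_2$ is proper, closed and convex. Keep $\eta_k=1$ and put
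\begin{gather*}
p_k=\operatorname{prox}_{J_2}\bigl(q_k-\nabla J_1(q_k)\bigr),\qquad g_k=q_k-p_k,\qquad F_k=J(p_k),\\
\ell_k(x)=F_k+\tfrac12\|g_k\|^2+\langle g_k,x-q_k\rangle .
\end{gather*}
Then $\ell_k\le J$ everywhere \cite[Lemma 2.3]{fista}, and $\ell_k(q_k)+\ell_k(p_k)=2F_k\ge0$. So Lemma 1 applies again.

\head{\it 3.3. Unknown smoothness: method B}

Let $J$ be convex and continuous, and let $g_k\in\partial J(q_k)$. If $J(q_k)\le0$, the method stops. Otherwise $g_k\ne0$. {\bf Method B} is the scheme (\ref{scheme}), (\ref{theta}) with
\begin{equation}\label{stepB}
\ell_k(x)=J(q_k)+\langle g_k,x-q_k\rangle,\qquad
\eta_k=\frac{\min\{J(q_k),\ \tau_k\,\ell_k(z_k)_+\}}{\|g_k\|^2},
\end{equation}
where $x_+=\max\{x,0\}$. This step never exceeds Polyak's step. Hence $\ell_k(p_k)\ge0$, and Lemma 1 applies.

\head{\it 3.4. Strongly convex functionals: method C}

Now let $0<\mu<1=L$, with the notation (\ref{data}). The sets $\{m_k\le0\}$ are balls, and we make use of their curvature. We run ITEM, maintain one combination of the $m_i$ that certifies monotonicity, and shorten the momentum when this certificate requires it.

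In place of (\ref{theta}), put $a_0=0$ and
\begin{equation}\label{ab}
\begin{gathered}
b_k=1+\nu a_k,\qquad \sigma_k=\sqrt{\frac{b_k}{a_k+b_k}},\qquad \tau_k=\frac{2\sigma_k}{1+\sigma_k},\\
\beta_k=1+\frac{2\nu}{\tau_k},\qquad a_{k+1}=\frac{4(1+\nu)b_k}{\tau_k^2}.
\end{gathered}
\end{equation}
Before call $k$ the method holds $p_{k-1}$, $F_{k-1}$, a vector $v_k$ and numbers $E_k,\Lambda_k$. Initially $p_{-1}=q_0$ and the rest are zero.

We omit indices when describing one step. Thus $p=p_{k-1}$, $F=F_{k-1}$, all other letters have index $k$, and a prime raises the index by one. Define
$$M(x)=E-b\langle v,x-p\rangle+\frac{\nu\Lambda}2\|x-p\|^2,\qquad K=b\|v\|^2,\qquad d=K-\frac{aF}2,\qquad \chi=\frac{\nu\Lambda}b .$$

One step of {\bf method C} is as follows.
\begin{enumerate}
\item Call the oracle at $q_k=p+\tau v$. This gives $g$, $p'$, $F'$ and $m=m_k$.
\item Compute
\begin{gather*}
\tilde v=\frac{(1-\tau)v-g/\sigma}{\beta},\qquad
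\rho=\frac{\beta(1-\tau)}{1-\tau\chi},\qquad
\xi=\frac{\beta b\,(1/\sigma-\chi)}{1-\tau\chi},\\
\tilde E=\rho M(p')+\xi F',\qquad \tilde\Lambda=\rho\Lambda+\xi .
\end{gather*}
\item Put $(v',E',\Lambda')=t\,(\tilde v,\tilde E,\tilde\Lambda)$, where $t$ is the largest number in $[0,1]$ such that
\begin{align}
K'&\le\Lambda'F'+E',\label{S}\\
\sigma'd'&\le E'\qquad\text{(imposed only if $\mu<1/4$).}\label{T}
\end{align}
\end{enumerate}
Both conditions are quadratic inequalities in $t$ that hold at $t=0$, so $t$ is found explicitly. The \emph{extrapolated estimate} is $z_k=p_{k-1}+v_k$. The oracle is not called there. A tilde will mark the value that a primed quantity takes for $t=1$.

The following identities are immediate from (\ref{ab}):
\begin{equation}\label{ident}
\begin{gathered}
a\tau^2=4b(1-\tau),\qquad \tau/\sigma=2-\tau,\qquad a'(1-\tau)=(1+\nu)a,\\
b'=\beta^2b,\qquad \lambda:=\frac{a'-a}2=\frac{b(1+\beta)}\tau .
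\end{gathered}
\end{equation}
The inequality $\nu a\le b$ says that $\nu(1-\sigma^2)\le\sigma^2$, or equivalently $\sigma^2\ge\mu$. It gives
\begin{equation}\label{ineq}
\beta(1-\sigma)\le1,\qquad a'(1-\sigma)^2\le a,\qquad \beta(1-\sigma)\sigma\le\sigma' .
\end{equation}
The third inequality holds because the first two imply $(a'+b')(1-\sigma)^2\le a+b$.

We use the potential
$$V=W(q^*)-2M(q^*),\qquad W(x)=a\Bigl(F-\frac\nu2\|x-p\|^2\Bigr)+b\|x-p-v\|^2 .$$
Here $W(q^*)$ is the potential of ITEM. The linear terms in $V$ cancel:
\begin{equation}\label{V}
V=aF+K-2E+\Bigl(b-\frac{\nu a}2-\nu\Lambda\Bigr)\|q^*-p\|^2 .
\end{equation}
Put $h=p'-p=\tau v-g$, so that $\beta\tilde v=h/\sigma-v$. Put also $\varepsilon=a(F-m(p))$. By (\ref{interp}) and $a_0=0$, we have $\varepsilon\ge0$.

\medskip
{\bf Lemma 2.}
At every step, $M$ and $\tilde M$ are nonnegative combinations of the functions $m_i$. Moreover,
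$$0\le\Lambda\le a/2,\qquad 0\le\tilde\Lambda\le a'/2,\qquad 0\le\rho\le\beta(1-\sigma),\qquad \tilde V\le V-\varepsilon .$$

{\bf Proof.}
The claims about $M$ and $\Lambda$ hold for $k=0$. Assume them at step $k$. Then $0\le\chi\le1/2$. On this interval $\rho$ and $\xi$ are nonnegative and nondecreasing in $\chi$. Their values at $\chi=1/2$ give
$$\rho\le\beta(1-\sigma)\le1,\qquad \xi\le\frac b\tau\bigl(\beta+\beta(1-\sigma)\bigr)\le\lambda .$$
In particular $\tilde\Lambda\le a/2+\lambda=a'/2$.

The function $\rho M+\xi m$ has value $\tilde E$ at $p'$ and Hessian $\nu\tilde\Lambda I$. Its gradient at $p'$ is
$$\rho b(\chi h-v)+\xi(\tau v-h)=\beta b(v-h/\sigma)=-b'\tilde v .$$
Hence $\tilde M=\rho M+\xi m$. Since $M'=t\tilde M$, the induction continues.

Next we check the identity
\begin{equation}\label{W}
\tilde W=W+2\lambda m-\varepsilon .
\end{equation}
The quadratic terms agree because $b'-b=2\nu\lambda$. By (\ref{ident}), half the gradient of the right side at $p'$ is
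$$(\lambda\tau-b)v-\Bigl(\lambda-b+\frac{\nu a}2\Bigr)h=\beta b(v-h/\sigma)=-b'\tilde v .$$
Its value at $p'$ is
$$a'F'+b\|h-v\|^2-a\langle\tau v-h,h\rangle=a'F'+b\|h/\sigma-v\|^2=a'F'+b'\|\tilde v\|^2,$$
where we used $2b+a\tau=2b/\sigma$ and $a+b=b/\sigma^2$. This proves (\ref{W}). Consequently,
$$\tilde V=V-\varepsilon+2(1-\rho)M(q^*)+2(\lambda-\xi)m(q^*)\le V-\varepsilon .$$

QED.

\medskip
It remains to show that shortening the momentum costs at most $\varepsilon$.

\medskip
{\bf Lemma 3.}
At every step $V'\le V$.

{\bf Proof.}
By (\ref{V}) and the last inequality in (\ref{interp}),
$$V'-\tilde V\le(1-t)B,\qquad B=2\tilde\Lambda F'+2\tilde E-(1+t)\tilde K .$$
It suffices to prove $(1-t)B\le\varepsilon$. This is clear if $t=1$. It is also clear if $t\tilde K\ge\tilde\Lambda F'+\tilde E$, since then $B\le0$.

In the remaining case, (\ref{S}) holds for all factors slightly greater than $t$. So $\mu<1/4$, and (\ref{T}) fails for those factors. Condition (\ref{S}) implies $E'\ge d'$, which implies (\ref{T}) whenever $E'\ge0$. Therefore $\tilde E<0$. In particular $k\ge1$, because $\tilde E=\xi F'\ge0$ for $k=0$. By continuity, (\ref{T}) is an equality at $t$:
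\begin{equation}\label{tight}
\frac{a'F'}2=t^2\tilde K-\frac{t\tilde E}{\sigma'} .
\end{equation}
We now estimate $\tilde E$ from below.

\emph{Step 1.} Put $D=3-3\sigma+\sigma^2\ge1$ and $\gamma=\sigma(3-2\chi\sigma)/D$. Then $\sigma\le\gamma\le3\sigma/D$. We claim that
\begin{equation}\label{Egd}
E\ge\gamma d .
\end{equation}
The previous step of the method ensured $E\ge\sigma d$ and $E\ge d$. The first of these proves (\ref{Egd}) if $d\le0$. Let $d>0$. Recall that $\nu<1/3$ and $\sigma^2/(1-\sigma^2)=\nu+1/a$.

Suppose $k\ge2$. We have $a_1=4(1+\nu)$ and $b_1=(1+2\nu)^2$, so $\sigma_1\ge1/\sqrt5>3/7$. Hence
$$a_k\ge a_2\ge4\,\frac{1+\sigma_1}{1-\sigma_1}\ge10 .$$
Thus $\sigma^2\le13/43<0.55^2$, which gives $3\sigma\le D$. So $\gamma\le1$, and (\ref{Egd}) follows from $E\ge d$.

Suppose $k=1$. Then $E=\Lambda F$, and (\ref{S}) gives $K\le2E$. Also $\Lambda\le1+2\nu\le\frac58\cdot\frac{a_1}2$, so $d\le\frac25E$. Since $\sigma^2\le7/19$, we have $\gamma\le2$, and (\ref{Egd}) follows.

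\emph{Step 2.} Let $u=\sqrt b\,v$ and $\tilde u=\sqrt{b'}\,\tilde v$, so that $\sqrt b\,h=\sigma(u+\tilde u)$. Put $X=K-\tilde K$ and $Y=\|u+\tilde u\|^2$. Then
$$b\langle v,h\rangle=\frac\sigma2(X+Y),\qquad b\|h\|^2=\sigma^2Y,\qquad Y\le4\tilde K+2X .$$
Define
$$\hat d=\tilde K-\frac{aF'}{2(1-\sigma)^2}\le\tilde K-\frac{a'F'}2,$$
where the inequality comes from (\ref{ineq}). We have
$$M(p')=E-\frac\sigma2(1-\chi\sigma)Y-\frac\sigma2X,\qquad \frac\xi\rho=\frac{\sigma(1-\chi\sigma)a}{(1-\sigma)^2}.$$
Substituting the bound for $Y$, we obtain
\begin{equation}\label{E1}
\frac{\tilde E}\rho\ge E-2\sigma(1-\chi\sigma)\hat d-\frac{\gamma D}2X .
\end{equation}

On the other hand, the definition of $\varepsilon$ and the inequality $\nu(1-\sigma^2)\le\sigma^2$ give
\begin{align*}
aF&=\varepsilon+aF'-a\tau\langle v,h\rangle+a\Bigl(1+\frac\nu2\Bigr)\|h\|^2\\
&\le\varepsilon+aF'-(1-\sigma)X+\Bigl(\sigma-\frac{\sigma^2}2\Bigr)Y .
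\end{align*}
Using the bound for $Y$ once more, we get
\begin{equation}\label{E2}
2d=2\tilde K+2X-aF\ge2(1-\sigma)^2\hat d+DX-\varepsilon .
\end{equation}
When (\ref{Egd}), (\ref{E1}) and (\ref{E2}) are combined, $X$ cancels:
$$-\tilde E\le\rho\omega\hat d+\frac{\rho\gamma}2\varepsilon,\qquad \omega=2\sigma(1-\chi\sigma)-\gamma(1-\sigma)^2 .$$
Since $3(1-\sigma)^2\le D$, we have $\gamma(1-\sigma)^2\le\sigma$, and so $0\le\omega\le2\sigma$. Lemma 2 and (\ref{ineq}) give $\rho\sigma\le\sigma'$. Thus, with $c=\rho\omega/\sigma'\in[0,2]$,
\begin{equation}\label{key}
-\frac{\tilde E}{\sigma'}\le c\Bigl(\tilde K-\frac{a'F'}2\Bigr)+\frac32\varepsilon .
\end{equation}

\emph{Step 3.} Substituting (\ref{key}) into (\ref{tight}) yields
$$a'F'\le\frac{2t(t+c)}{1+tc}\tilde K+3t\varepsilon\le(1+t)\tilde K+3t\varepsilon,$$
because $(1+t)(1+tc)-2t(t+c)=(1-t)(1+2t-tc)\ge0$. Since $2\tilde\Lambda\le a'$ and $\tilde E<0$, it follows that $B\le3t\varepsilon$. Hence $(1-t)B\le\varepsilon$.

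QED.

\head{4. Convergence theorems for the constructed methods}

{\bf Theorem 1. On the exact optimality of method A in the functional.}

Let $J$ be convex with $L$-Lipschitz gradient, and let $\min J=0$. Then method A satisfies (\ref{chain}) for every minimizer, and
$$J(p_k)\le\frac{LR^2}{4\theta_k^2}\le\frac{LR^2}{(k+2)^2}.$$
After $N\ge1$ calls, put
$$\hat\theta_N=\frac{1+\sqrt{1+8\theta_{N-1}^2}}2,\qquad \hat q_N=p_{N-1}+\frac{z_N-p_{N-1}}{\hat\theta_N}.$$
The point $\hat q_N$ is at least as close to every minimizer as $q_{N-1}$, and
\begin{equation}\label{exact}
J(\hat q_N)\le\frac{LR^2}{2\hat\theta_N^2}.
\end{equation}
In the composite case, with $\nabla J_1$ being $L$-Lipschitz and $\min J=0$, the chain (\ref{chain}) also holds, and $J(p_k)\le2LR^2/(k+2)^2$.

{\bf Proof.}
All statements about distances follow from Lemma 1, since it allows any $\tau_N\in[0,1]$. Let $L=1$, and let $q^*$ be the minimizer nearest to $q_0$, so that $\Phi_0=R^2$.

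Put $c=1$ in the smooth case and $c=1/2$ in the composite case. In both cases $\ell_k(q_k)=F_k+c\|g_k\|^2$ and $\ell_k(p_{k-1})\le F_{k-1}$. Since $\ell_k$ is affine,
\begin{equation}\label{onestep}
F_k+c\|g_k\|^2\le(1-\tau_k)F_{k-1}+\tau_k\ell_k(z_k).
\end{equation}
Multiply by $4c\theta_k^2$ and use $\ell_k(z_k)\le\ell_k(z_{k+1})+\|g_k\|\,\|z_{k+1}-z_k\|$. Completing the square gives
$$4c\theta_k^2F_k\le4c\theta_{k-1}^2F_{k-1}+4c\theta_k\ell_k(z_{k+1})+\|z_{k+1}-z_k\|^2 .$$
Adding (\ref{Phi}), we obtain
$$4c\theta_k^2F_k+\Phi_{k+1}\le4c\theta_{k-1}^2F_{k-1}+\Phi_k+(4c\theta_k-2)\ell_k(z_{k+1}).$$
The last term is nonpositive, because $z_{k+1}\in S_k$. Therefore
\begin{equation}\label{potA}
4c\theta_k^2F_k+\|z_{k+1}-q^*\|^2\le R^2 .
\end{equation}
Together with $J(p_k)\le F_k$, this proves both bounds on $J(p_k)$.

For (\ref{exact}), write (\ref{onestep}) at the point $\hat q_N$, with $\tau_N=1/\hat\theta_N$ and $g=\nabla J(\hat q_N)$. The cut at this point is nonpositive at $q^*$, so its value at $z_N$ is at most $\|g\|\,\|z_N-q^*\|$. Thus
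$$J(\hat q_N)+\frac12\|g\|^2\le\Bigl(1-\frac1{\hat\theta_N}\Bigr)F_{N-1}+\frac{\|g\|\,\|z_N-q^*\|}{\hat\theta_N}.$$
Since $\hat\theta_N^2-\hat\theta_N=2\theta_{N-1}^2$, completing the square and using (\ref{potA}) gives
$$2\hat\theta_N^2J(\hat q_N)\le4\theta_{N-1}^2F_{N-1}+\|z_N-q^*\|^2\le R^2 .$$

QED.

\medskip
Drori \cite{drori} proved that in $\mathbb R^n$, $n\ge N+1$, no deterministic method with $N$ calls can guarantee an error below $LR^2/(2\hat\theta_N^2)$ on this class. His functionals are rotations of a single one and share the same minimal value, so the bound also applies when that value is given. Hence (\ref{exact}) cannot be improved, even by giving up monotonicity.

\medskip
{\bf Theorem 2. On the universality of method B.}

Let $J$ be convex and continuous, with $Q\ne\varnothing$. Then method B satisfies (\ref{chain}) for every $q^*\in Q$. Suppose in addition that for some $\alpha\in[0,1]$ and $L_\alpha$
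\begin{equation}\label{holder}
J(y)\le J(x)+\langle g,y-x\rangle+\frac{L_\alpha}{1+\alpha}\|y-x\|^{1+\alpha}
\end{equation}
for all $x,y$ and $g\in\partial J(x)$. This holds if the gradient is $\alpha$-H\"older with constant $L_\alpha$. Then, unless the method has stopped at a point of $Q$,
$$J(p_k)\le\frac{L_\alpha R^{1+\alpha}}{1+\alpha}\Bigl(\frac2{k+2}\Bigr)^{\frac{1+3\alpha}2}.$$

{\bf Proof.}
Monotonicity follows from Lemma 1. Take $q^*=P_Qq_0$ and put $r_k=\ell_k(z_k)_+/\|g_k\|$. By (\ref{stepB}),
$$\|p_k-q_k\|=\eta_k\|g_k\|\le\tau_kr_k .$$

We claim that $\Phi_{k+1}\le\Phi_k-r_k^2$. If $r_k=0$, then $\eta_k=0$, and this follows from (\ref{Phi}). Otherwise put $w=-\ell_k(z_{k+1})/\|g_k\|\ge0$. Then $\|z_{k+1}-z_k\|\ge r_k+w$, so
$$\Phi_{k+1}\le\Phi_k-(r_k+w)^2+2r_kw\le\Phi_k-r_k^2 .$$
Consequently $\sum_kr_k^2\le R^2$.

Next, $J(q_k)\le(1-\tau_k)J(p_{k-1})+\tau_k\ell_k(z_k)$ by convexity, and $J(p_i)\ge\ell_i(p_i)\ge0$ for all $i$. Therefore
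$$\ell_k(p_k)=\bigl(J(q_k)-\tau_k\ell_k(z_k)_+\bigr)_+\le(1-\tau_k)J(p_{k-1}).$$
With (\ref{holder}), this gives
$$\theta_k^2J(p_k)\le\theta_{k-1}^2J(p_{k-1})+\frac{L_\alpha}{1+\alpha}\,\theta_k^{1-\alpha}r_k^{1+\alpha}.$$
Since $\sum_{i\le k}\theta_i=\theta_k^2$, we have $\sum_{i\le k}\theta_i^2\le\theta_k^3$. Summation and H\"older's inequality yield
$$\theta_k^2J(p_k)\le\frac{L_\alpha}{1+\alpha}\,\theta_k^{3(1-\alpha)/2}R^{1+\alpha}.$$
It remains to use $\theta_k\ge(k+2)/2$.

QED.

\medskip
The exponent $(1+3\alpha)/2$ is the classical optimal one \cite{nn}, and method B attains it for all $\alpha$ simultaneously. The points $p_k$ belong to the monotone chain (\ref{chain}). One may therefore also evaluate $J(p_k)$, for a stopping test, without losing monotonicity.

\medskip
{\bf Theorem 3. On the optimality of method C in the distance to the exact solution.}

Let $J$ be $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu<L$, and let $\min J=0$. Apply method C to $J/L$. Then for all $k\ge0$
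\begin{gather}
\|q_{k+1}-q^*\|^2\le\|q_k-q^*\|^2-\frac{\|\nabla J(q_k)\|^2}{L^2},\label{monC}\\
\|q_k-q^*\|\le\frac{2R}{\sqrt{b_k}},\qquad \|z_k-q^*\|\le\frac R{\sqrt{b_k}},\label{rateC}
\end{gather}
where $b_k\ge\frac\mu L\bigl(1-\sqrt{\mu/L}\bigr)^{-2k}$.

{\bf Proof.}
Let $L=1$. We first prove (\ref{monC}). Consider the state with index $k+1$, so that $q_{k+1}=p+\tau v$ and $q_k=p+g_k$. The inequalities $M(q^*)\le0$ and $m_k(q^*)\le0$ give
$$b\langle v,q^*-p\rangle\ge E,\qquad \langle g_k,q^*-p\rangle\le-F .$$
Hence
\begin{equation}\label{diff}
\|q_{k+1}-q^*\|^2-\|q_k-q^*\|^2\le-\|g_k\|^2-\frac{2\tau}b\Bigl(E-\frac\tau2K+\frac b\tau F\Bigr).
\end{equation}
Put $s=\sigma$ if $\mu<1/4$, and $s=1$ otherwise. By (\ref{S}) and (\ref{T}), $E\ge s(K-aF/2)$. Clearly $s\ge\tau/2$. The inequality $sa/2\le b/\tau$ is equivalent to $s(1-\sigma)\le\sigma$, and this holds in both cases because $\sigma\ge\sqrt\mu$. So the bracket in (\ref{diff}) is nonnegative, and (\ref{monC}) follows.

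By Lemmas 2 and 3, $V$ and $\tilde V$ never exceed $V_0=R^2$. By Lemma 2 and (\ref{interp}),
$$V\ge W(q^*)\ge b\|z-q^*\|^2 .$$
This proves the bound for $z_k$. In the same way, $\tilde z=p'+\tilde v$ satisfies $\|\tilde z-q^*\|\le R/\sqrt{b'}$.

We now show by induction that $\|p-q^*\|\le2R/\sqrt b$. This is clear for $k=0$. The relation $\beta\tilde v=h/\sigma-v$ can be written as
$$(1+\beta\sigma)p'=\beta\sigma\tilde z+\sigma z+(1-\sigma)p .$$
Since $\beta\le1+\beta\sigma$ by (\ref{ineq}), it gives
$$\|p'-q^*\|\le\frac{2R}{(1+\beta\sigma)\sqrt b}\le\frac{2R}{\sqrt{b'}} .$$
The point $q_k$ lies between $p_{k-1}$ and $z_k$, so (\ref{rateC}) follows.

Finally, $\nu a_1=4\mu/(1-\mu)^2\ge\mu(1-\sqrt\mu)^{-2}$, and for $k\ge1$
$$\frac{a_{k+1}}{a_k}=(1+\nu)\frac{1+\sigma_k}{1-\sigma_k}\ge(1-\sqrt\mu)^{-2}.$$
Since $b_k=1+\nu a_k$, this gives the bound on $b_k$.

QED.

\medskip
The numbers $(1+\nu)a_k$ are the coefficients $A_k$ of ITEM \cite{item}. Drori and Taylor \cite{droritaylor} proved that in $\mathbb R^n$, $n\ge2N+1$, no deterministic method with $N$ calls can guarantee a distance below $R/\sqrt{b_N}$ on this class. Their proof also uses rotations of a single functional, so it applies when the minimal value is given. Thus the monotone sequence is within a factor $2$ of the minimax distance at every step, and the gradients collected along it yield an exactly minimax estimate. We do not claim that the passage from $q_{N-1}$ to $z_N$ is monotone.

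All three methods rely on the minimal value. The last theorem shows that this is unavoidable.

\medskip
{\bf Theorem 4. On the accuracy with which the minimal value must be known.}

Let $H=\mathbb R^n$ with $n>N\ge1$, let $L,R>0$, and let $\Delta\in[0,\infty]$. Consider the convex functionals with $L$-Lipschitz gradient that have a minimizer within distance $R$ of $q_0$ and satisfy $-\Delta\le\min J\le0$. Consider the deterministic methods that call the oracle at $q_0,\ldots,q_{N-1}$, return $q_N$, and satisfy (\ref{fejer}) for $k<N$ on this class. Let $\mathcal E$ be the infimum, over these methods, of the worst-case error $J(q_N)-\min J$. Then
$$\frac\Psi{20}\le\mathcal E\le2\Psi,\qquad \Psi=\frac{LR^2}{N^2}+\min\Bigl\{\Delta,\ \frac{LR^2}N\Bigr\}.$$

{\bf Proof.}
Gradient descent with step $1/L$ is monotone and has error at most $LR^2/(2N)$. The set $Q$ contains all minimizers, so method B is monotone as well. By Theorem 2, its point $p_{N-1}$, or the point where it stops, has error at most $\Delta+2LR^2/N^2$. The better of these two methods gives the upper bound.

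The bound from \cite{drori} quoted after Theorem 1, together with $\hat\theta_N\le2N$, gives $\mathcal E\ge LR^2/(8N^2)$. It is therefore enough to prove, for $\Delta>0$, that
\begin{equation}\label{low}
\mathcal E\ge\frac1{12}\min\Bigl\{\Delta,\frac{LR^2}N\Bigr\}.
\end{equation}
Fix a unit vector $e$, and put $y(q)=R+\langle q-q_0,e\rangle$ and $\gamma=\min\{\Delta/R,\ LR/(4N+2)\}$. Let
$$\varphi(y)=\begin{cases}Ly^2/2,&y\le\gamma/L,\\ \gamma y-\gamma^2/(2L),&y\ge\gamma/L.\end{cases}$$
For $0\le c\le R$ define $J_c(q)=\gamma(c-R)+\varphi(y(q)-c)$. Each $J_c$ belongs to the class, and its minimizers form the hyperplane $\{y=c\}$. On the half-space $\{y\ge c+\gamma/L\}$, the values and gradients of $J_c$ and $J_0$ coincide.

Run the method on $J_0$, and let $y_k=\min_{i\le k}y(q_i)$. Suppose that $y_k\ge\gamma/L$, and put $c=y_k-\gamma/L$. The oracle answers at $q_0,\ldots,q_k$ are also those of $J_c$, so the method produces the same $q_{k+1}$ on $J_c$. Monotonicity for $J_c$ forces $|y(q_{k+1})-c|\le\gamma/L$. Hence $y_{k+1}\ge y_k-2\gamma/L$.

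By induction, $y(q_N)\ge R-2N\gamma/L\ge R/2+\gamma/L$. Therefore $J_0(q_N)-\min J_0\ge\gamma R/2$, which gives (\ref{low}).

QED.

\medskip
For $\Delta=\infty$, gradient descent has the optimal order among monotone methods. For $\Delta=0$, monotonicity costs nothing, by Theorem 1. The order $LR^2/N^2$ is retained exactly when $\Delta=O(LR^2/N^2)$.

\head{5. Application to inverse problems with inexact data and constraints}

Let $A_1,\ldots,A_s$ be continuous affine operators from $H$ into Hilbert spaces, with linear parts $A_{l0}$. Suppose the true solution $q^\dagger$ is known to satisfy $A_lq^\dagger\in C_l$, where the $C_l$ are closed convex sets. Measurements $f_l$ with noise level $\delta$ correspond to a ball $C_l$ of radius $\delta$ about $f_l$. A sign constraint corresponds to $A_l=I$ and a cone $C_l$.

The functional
$$J(q)=\frac12\sum_{l=1}^s\dist^2(A_lq,C_l),\qquad \nabla J(q)=\sum_{l=1}^sA_{l0}^*\bigl(A_lq-P_{C_l}A_lq\bigr),$$
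is in general not quadratic, so the formulas of \cite{pletnev} do not apply. It is convex, its gradient is Lipschitz with $L=\sum_l\|A_{l0}\|^2$, and its minimal value is zero even though the data are inexact.

By Theorem 1, method A never increases the error $\|q_k-q^\dagger\|$, however long it runs. At the same time,
$$\Bigl(\sum_{l=1}^s\dist^2(A_lp_k,C_l)\Bigr)^{1/2}\le\frac{\sqrt{2L}\,\|q_0-q^\dagger\|}{k+2}.$$
In particular, every measurement residual falls to $2\delta$ within $O(1/\delta)$ steps. The corresponding standard bound for gradient descent is $O(1/\delta^2)$. We make no claim that the iterates converge in norm without strong convexity.

\head{6. Conclusion}

When the minimal value of a convex functional is known, a gradient method can have the optimal worst-case rate while its evaluation points never move away from any solution. For smooth functionals with known constants, this holds with the exact minimax constant for the functional (Theorem 1) and, under strong convexity, within a factor $2$ for the distance (Theorem 3). The optimal order on H\"older classes needs no smoothness constants (Theorem 2). Without the minimal value, deterministic monotone methods cannot improve on the order of gradient descent on smooth convex functionals (Theorem 4).

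These are worst-case statements in exact arithmetic. They do not assert optimality on each individual problem, which the minimal error method has among Krylov methods in the quadratic case.

\end{document}
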